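# Optimal Interpolation in Overparameterized Recursive Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized linear model can satisfy the sampled Bellman equations in many ways. Xiao et al. (2022) identified the solutions selected by temporal difference (TD) learning, fitted value iteration (FVI) and residual minimization (RM), and bounded the prediction error of the first two in terms of a smallest empirical eigenvalue. We determine the worst-case error of these solutions up to universal constants, with no assumption on dimension or eigenvalues. Consider $n$ noiseless on-policy transitions, effective horizon $H$, and features and true weights of norm at most one. The error of RM is of order $H(H+\log n)/n$. The error of the TD and FVI fixed point is unbounded, even when both methods converge. The best error attainable by any method that satisfies the sampled Bellman equations is of order $(H+\log n)/n$, and a recentered form of RM attains it. Dropping the equations improves this only to $H/n$. We also give guarantees for noisy transitions, and optimal rates for noiseless off-policy data whenever the Bellman equations identify the values.

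## 1 Introduction

Value estimation from a batch of transitions is usually posed as the task of making the Bellman errors small. With more parameters than constraints, and no noise, that task is easy: a whole affine space of weights has zero error on the batch. The quality of an algorithm then depends on which point of this space it selects.

Xiao et al. (2022) described the selection made by three classical updates. RM returns the solution of least Euclidean norm. TD and FVI, when they converge, return the solution in the span of the sampled state features. Their main generalization result (Theorem 5 and Corollary 2) bounds the value prediction error of FVI and of this second solution. The bound is inversely proportional to the smallest nonzero eigenvalue of the empirical covariance, and that eigenvalue is at most the reciprocal of the rank of the data. The bound therefore need not decrease as an overparameterized model receives more data. There are also no lower bounds that would rank the two solutions, or say whether a third is better.

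We answer these questions in the worst case over bounded features and weights. For noiseless on-policy data and $H=1/(1-\gamma)$, the expected value prediction errors have the following orders. Each finite entry is capped at one and has matching upper and lower bounds.

| Estimator | Worst-case error |
|---|---|
| TD and FVI fixed point | $\infty$ |
| RM fixed point | $H(H+\log n)/n$ |
| Best estimator with zero Bellman error on the batch | $(H+\log n)/n$ |
| Best estimator of any kind | $H/n$ |

Neither classical fixed point is optimal. The eigenvalue dependence cannot be removed for TD, and RM loses a factor of $H$. We attain the third row by changing the center and the metric of the norm that RM minimizes. The resulting update converges with no condition on the batch. The upper bound in the last row is known for one-pass TD, and we use it as an ingredient.

## 2 Related work

The closest successor to Xiao et al. (2022) is Che et al. (2024). They stabilize overparameterized TD with a target network and bound the error of the same fixed point. Their bound still involves the pseudoinverse of the sampled features and the smallest visit count. Wu et al. (2025) give necessary and sufficient conditions for the convergence of TD and fitted iteration. Brellmann et al. (2024) study double descent for least-squares TD (LSTD) with random features. These works do not give worst-case rates for interpolating solutions.

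Much more is known when interpolation is not required. Perdomo et al. (2023) and Amortila et al. (2026) analyze off-policy linear estimators through conditioning and coverage. Duan et al. (2024) prove minimax bounds for regularized kernel LSTD. Bhandari et al. (2018) and Liu and Olshevsky (2021) obtain eigenvalue-free $n^{-1/2}$ rates for one-pass TD. Kobeissi and Berthier (2026) obtain $1/n$ rates, including $O(H/n)$ without noise. Our analysis of the one-pass iterate follows this literature. Earlier comparisons of TD with residual methods concern online losses (Schapire and Warmuth, 1996; Li, 2008) or approximation error (Scherrer, 2010).

Several ideas come from supervised learning. Oravkin and Rebeschini (2021) improve on minimum norm regression through initialization and preconditioning. Muthukumar et al. (2020) bound from below the error of all interpolators of noisy labels, whereas our interpolation lower bound needs no noise. Its logarithm comes from coupon collecting, as for consistent classifiers (Auer and Ortner, 2007).

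The sharp RM bound uses a Gaussian matrix inequality of the form anticipated by Bandeira and Boedihardjo (2021). Bandeira et al. (2023) proved a version with a larger logarithmic factor, and Bandeira et al. (2026) derive strengthened inequalities of this type using operators on Fock spaces. We include a short creation and annihilation operator proof of the version we need (Lemma 2), and claim no novelty for it.

## 3 Preliminaries

**Notation** For a matrix $B$, we write $B^\dagger$ for its pseudoinverse, $\|B\|$ for its spectral norm and $\Pi_B=B^\dagger B$ for the projection onto its row space. If $B\succeq0$, then $\|x\|_B^2=x^\top Bx$ and $\lambda_{\min}(B)$ is the smallest nonzero eigenvalue. Let $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Markov reward processes** A process has a finite state set $\mathcal S$, a transition matrix $P$, possibly random rewards with mean $r(s)$, and a discount $\gamma\in(0,1)$. Its value function solves $v=r+\gamma Pv$.

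**Linear Function Approximation** The features $\phi:\mathcal S\to\mathbb R^d$ satisfy $\|\phi(s)\|\le1$, and $d$ is arbitrary. We assume $v(s)=\phi(s)^\top\theta^*$, as does the proof of Theorem 5 in Xiao et al. (2022), and we normalize so that $\|\theta^*\|\le1$.

### 3.1 Batch Value Estimation

We observe $n\ge2$ independent transitions $(s_i,r_i,s_i')$ with $s_i\sim\mu$. Put
$$x_i=\phi(s_i),\qquad x_i'=\phi(s_i'),\qquad a_i=x_i-\gamma x_i',\qquad \xi_i=r_i-a_i^\top\theta^*.$$
Bellman's equation gives $\mathbb E[\xi_i\mid s_i]=0$. Let $M$, $N$ and $A=M-\gamma N$ have rows $x_i^\top$, $x_i'^\top$ and $a_i^\top$, and let $R=(r_i)$. Define
$$\Sigma=\mathbb E\,xx^\top,\quad \Sigma'=\mathbb E\,x'x'^\top,\quad \Gamma=\mathbb E\,aa^\top,\quad \hat\Sigma=M^\top M/n,\quad \hat\Gamma=A^\top A/n.$$
The *value prediction error* is $\mathcal E(\theta)=\|\theta-\theta^*\|_\Sigma^2$.

**Definition 1.** *For $H>1$ and $\sigma\ge0$, let $\mathcal P(H,\sigma)$ be the class of instances with $|\xi_i|\le\sigma$ almost surely and*
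$$\gamma^2\Sigma'\preceq(1-1/H)^2\,\Sigma. \tag{1}$$

Condition (1) is a low distribution shift condition in the sense of Wang et al. (2021). If $\mu$ is stationary, it holds for all features with $H=1/(1-\gamma)$. If $\mu P\le\rho^2\mu$ and $\gamma\rho<1$, it holds with $H=1/(1-\gamma\rho)$.

Deterministic processes have $\sigma=0$. Our upper bounds for $\sigma=0$ also cover stochastic processes with expected backups, since replacing $(r_i,x_i')$ by its conditional mean preserves (1).

**Estimators** An estimator is a possibly randomized function of $(M,N,R)$, of $\gamma$ and of the class parameters. Like TD, FVI and RM, it sees only the features in the batch. It is *interpolating* if its output satisfies $A\theta=R$. For a class $\mathcal C$, let
$$\mathcal R(\hat\theta;\mathcal C)=\sup_{\mathcal C}\mathbb E\,\mathcal E(\hat\theta).$$
We write $\mathcal R^{\rm int}(\mathcal C)$ for the infimum over interpolating estimators and $\mathcal R^{\rm all}(\mathcal C)$ for the infimum over all estimators.

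**Classical updates** Batch RM (Baird, 1995), TD (Sutton, 1988) and FVI are, respectively,
$$\theta\leftarrow\theta-\tfrac\eta nA^\top(A\theta-R),\qquad \theta\leftarrow\theta-\tfrac\eta nM^\top(A\theta-R),\qquad \theta\leftarrow M^\dagger(R+\gamma N\theta).$$
With the *core matrix* $W=NM^\dagger$ and zero initialization, the fixed points found by Xiao et al. (2022) are
$$\theta_{\rm RM}=A^\dagger R,\qquad \theta_{\rm TD}=M^\dagger(I-\gamma W)^{-1}R.$$
They merge repeated states into one row. When $\sigma=0$ this changes neither the solution set nor these solutions in the deterministic case; throughout, we keep one row per sample.

## 4 Generalization of Over-Parameterized Linear Value Estimators

All proofs are in Appendix A. For $\delta\in(0,1)$, let $\ell=\log(48n/\delta)$.

**Overparameterized Residual Minimization** We begin with an inequality that holds for all weights at once, and hence for every iterate of every algorithm.

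**Theorem 1.** *For any instance in $\mathcal P(H,\sigma)$, with probability at least $1-\delta$, every $\theta\in\mathbb R^d$ satisfies*
$$\mathcal E(\theta)\le CH^2\Big(\frac{\|A\theta-R\|^2}{n}+\sigma^2\Big)+C\,\frac{H(H+\ell)}{n}\,\|\theta-\theta^*\|^2. \tag{2}$$
*In particular, if $\sigma=0$, then $\mathcal E(\theta_{\rm RM})\le CH(H+\ell)/n$ on this event.*

The bound involves no core matrix, eigenvalue, visit count or dimension. Treating RM as regression on the vectors $a_i$, and then converting Bellman error to value error, would give $H^2\ell/n$. Theorem 1 shows that this reduction is loose, because the logarithm multiplies only one power of the horizon.

**Overparameterized TD Learning and Fitted Value Iteration** The per-iterate bound of Xiao et al. (2022) can itself be sharpened, without condition (1).

**Proposition 1.** *Let $\mu$ be arbitrary, $\lambda=10\ell/n$ and $\theta^*_\perp=(I-\Pi_M)\theta^*$. With probability at least $1-\delta$, the FVI iterates satisfy, for all $t\ge1$,*
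$$\mathcal E(\theta_t)\le\Big(2+\frac{\lambda}{\lambda_{\min}(\hat\Sigma)}\Big)\frac{\|y_t\|^2}{n}+\lambda\|\theta_\perp^*\|^2,$$
*where $y_t=\sum_{i=0}^{t-2}(\gamma W)^i(\xi-\gamma N\theta^*_\perp)+(\gamma W)^{t-1}\big(\xi+\gamma N(\theta_0-\theta^*)\big)$.*

When $M$ has full row rank, $\lambda_{\min}(\hat\Sigma)\le1/n$. Both coefficients are then $O(\ell/n)$ times the corresponding ones in their Theorem 5. The eigenvalue remains, and the next result shows that no bound in terms of $n$ and $H$ alone is possible.

**Theorem 2.** *Fix $\gamma,\epsilon\in(0,1)$, $n\ge2$ and $K>0$. There is a deterministic on-policy instance on which, with probability at least $1-\epsilon-(2/3)^n$:*

1. *$M$ has full row rank and $\|W\|\le1+\epsilon$;*
2. *FVI, and TD with any $\eta\in(0,1]$, converge from zero to $\theta_{\rm TD}$;*
3. *$|\phi(s)^\top\theta_{\rm TD}-v(s)|\ge K$ on a set of states of $\mu$-measure at least $1/4$.*

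*Hence $\mathcal R(\theta_{\rm TD};\mathcal P(H,0))=\infty$ for every $H>1$.*

For small $\epsilon$ the batch meets the condition $\|W\|<1/\gamma$ of Xiao et al. (2022). Their corrected RM objective has the same fixed point, so it has the same error.

### 4.1 A Recentered View of Overparameterized Value Estimators

Xiao et al. (2022) obtain both classical fixed points by minimizing $\|\theta\|$ under different constraints. We keep the Bellman constraints and change the objective.

The center comes from one pass of TD. Let $\operatorname{proj}$ be the Euclidean projection onto the unit ball, and let $\eta=\frac12\wedge\frac1{\sigma\sqrt n}$. Starting from $\vartheta_0=0$, set
$$\vartheta_i=\operatorname{proj}\big(\vartheta_{i-1}+\eta(r_i-a_i^\top\vartheta_{i-1})\,x_i\big),\qquad \bar\theta=\frac1n\sum_{i=0}^{n-1}\vartheta_i. \tag{3}$$
The metric is $G=\hat\Sigma+\lambda_nI$, with $\lambda_n=10\log(16n^3)/n$.

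**Definition 2.** *The recentered RM estimator is*
$$\theta_{\rm RC}=\arg\min_\theta\ \|\theta-\bar\theta\|_G^2\quad\text{s.t.}\quad\|A\theta-R\|_\infty\le\sigma. \tag{4}$$

This program is strongly convex and $\theta^*$ is feasible. For $\sigma=0$ its solution interpolates, and it is the limit of the update
$$\theta\leftarrow\theta-\frac{\lambda_n}{4n}\,G^{-1}A^\top(A\theta-R)$$
started at $\bar\theta$. Indeed, in the variable $G^{1/2}(\theta-\bar\theta)$ this is gradient descent from zero on a consistent least squares problem whose Hessian has norm at most $4/\lambda_n$.

**Theorem 3.** *For any instance in $\mathcal P(H,\sigma)$,*
$$\mathbb E\,\mathcal E(\theta_{\rm RC})\le C\Big[1\wedge\Big(\frac{H+\log n}{n}+\frac{H\sigma}{\sqrt n}\Big)\Big].$$

The metric $G$ approximates the one in which error is measured. Enforcing the constraints in this metric costs only a constant factor and an additive $\log n/n$, with no further factor of $H$.

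### 4.2 Optimal Value Prediction Error Bounds

Our main theorem shows that these rates are exact.

**Theorem 4.** *For all $n\ge2$, $H>1$ and $\sigma\ge0$,*
$$\mathcal R(\theta_{\rm RM};\mathcal P(H,0))\ \asymp\ 1\wedge\frac{H(H+\log n)}{n}, \tag{5}$$
$$\mathcal R^{\rm int}(\mathcal P(H,0))\ \asymp\ \mathcal R(\theta_{\rm RC};\mathcal P(H,0))\ \asymp\ 1\wedge\frac{H+\log n}{n}, \tag{6}$$
$$\mathcal R^{\rm all}(\mathcal P(H,\sigma))\ \asymp\ 1\wedge\Big(\frac Hn+\frac{H\sigma}{\sqrt n}\Big). \tag{7}$$
*The lower bounds hold for on-policy instances with deterministic transitions and $\gamma=1-1/H$.*

Thus interpolation costs only a constant factor exactly when $\log n=O(H)$. With noise, $\theta_{\rm RC}$ is optimal among all estimators up to the additive term $\log n/n$.

**Remark 1.** The proof locates the advantage of TD over RM. In Lemma 3 the value lies along one shared feature, and each sample also has a private feature. With $\beta=(1-\gamma)/(1+\gamma)$, the error in the shared weight after $k$ such samples is $1/(1+k\beta^2)$ for RM and $1/(1+k\beta)$ for TD. So RM needs order $H^2$ samples where TD needs order $H$. Theorem 2 shows that the TD fixed point does not have this advantage on every instance. Theorem 3 shows how to secure it in the worst case.

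## 5 General Off-Policy Sampling

Without (1), even expected TD can diverge. For $\kappa\ge1$, let $\mathcal Q(\kappa)$ be the class of instances with $\sigma=0$ and $\Sigma\preceq\kappa\Gamma$. A finite $\kappa$ exists exactly when $\ker\Gamma\subseteq\ker\Sigma$, that is, when the observable Bellman equations determine the values on the support of $\mu$.

Let $\theta_{\rm RC}'$ be defined by (3) and (4), with $\eta=1/4$ and with the direction $x_i$ in (3) replaced by $a_i$.

**Theorem 5.** *For all $n\ge2$ and $\kappa\ge1$,*
$$\mathcal R^{\rm int}(\mathcal Q(\kappa))\asymp\mathcal R(\theta'_{\rm RC};\mathcal Q(\kappa))\asymp1\wedge\frac{\kappa+\log n}{n},\qquad \mathcal R^{\rm all}(\mathcal Q(\kappa))\asymp1\wedge\frac\kappa n.$$

Neither recentered estimator needs to know $H$ or $\kappa$.

## 6 Conclusion

We have determined the worst-case error of the classical overparameterized fixed points and of the best interpolating estimator. The TD fixed point has no uniform guarantee, RM is suboptimal by a factor of the horizon, and recentering RM removes that factor. The analysis assumes independent samples and realizable values, and the exact interpolation rates concern noiseless backups. Trajectory data and learned representations remain open.

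## References

P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

A. S. Bandeira and M. T. Boedihardjo. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662, 2021.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 2023.

A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

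D. Brellmann, E. Berthier, D. Filliat, and G. Frehse. On double descent in reinforcement learning with LSTD and random features. *ICLR*, 2024.

F. Che, C. Xiao, J. Mei, B. Dai, R. Gummadi, O. A. Ramirez, C. K. Harris, A. R. Mahmood, and D. Schuurmans. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*, 2024.

Y. Duan, M. Wang, and M. J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. *Annals of Statistics*, 2024.

Z. Kobeissi and E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

L. Li. A worst-case comparison between temporal difference and residual gradient with linear function approximation. *ICML*, 2008.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

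V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 2020.

E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. *NeurIPS*, 2021.

J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? *ICML*, 2010.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

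Z. Wu, A. Greenwald, and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. *NeurIPS*, 2025.

C. Xiao, B. Dai, J. Mei, O. A. Ramirez, R. Gummadi, C. Harris, and D. Schuurmans. Understanding and leveraging overparameterization in recursive value estimation. *ICLR*, 2022.

# Appendix

## A Proofs

We use two consequences of (1). For every fixed $\Delta\in\mathbb R^d$,
$$\mathbb E[(x^\top\Delta)(a^\top\Delta)]\ge\frac{\|\Delta\|_\Sigma^2}{H},\qquad 2\,\mathbb E[(x^\top\Delta)(a^\top\Delta)]\ge\|\Delta\|_\Gamma^2+\frac{\|\Delta\|_\Sigma^2}{H}. \tag{8}$$
The first follows from Cauchy–Schwarz. The second follows from $1-(1-1/H)^2\ge1/H$ and the identity
$$2(x^\top\Delta)(a^\top\Delta)=(a^\top\Delta)^2+(x^\top\Delta)^2-\gamma^2(x'^\top\Delta)^2.$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $y_1,\dots,y_n$ be i.i.d. with $\|y_i\|\le b$, second moment matrix $Q$ and empirical second moment matrix $\hat Q$. For $s>0$ and $\lambda=10b^2s/n$, with probability at least $1-16ne^{-s}$,*
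$$\tfrac12(Q+\lambda I)\preceq\hat Q+\lambda I\preceq\tfrac32(Q+\lambda I).$$

*Proof.* We use Tropp (2015, Theorem 7.7.1). Let $X_i$ be independent, centered and symmetric, with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. Applied to both signs, that theorem gives, for $t\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
We may assume $s\ge\log16$. Let $\tilde y_i=(Q+\lambda I)^{-1/2}y_i$, $B=\mathbb E\tilde y_i\tilde y_i^\top$ and $X_i=(\tilde y_i\tilde y_i^\top-B)/n$. With $L=1/(10s)$, we have $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq LB$. Also $B\preceq I$ and $\operatorname{tr}B\le b^2/\lambda\le n$.

Raise the top eigenvalue of $B$ to one and multiply by $L$ to obtain $V$. Then $\|V\|=L$ and $\operatorname{tr}V/\|V\|\le2n$. The choice $t=1/2$ is admissible and gives failure probability at most $16n\,e^{-3/(28L)}\le16ne^{-s}$. □

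**Lemma 2.** *Let $X=\sum_jg_jB_j$, with independent standard Gaussians $g_j$ and symmetric $m\times m$ matrices $B_j$. Put $\varsigma^2=\|\sum_jB_j^2\|$ and $\omega^2=\sup_{\|z\|=1}\|\sum_jz_jB_j\|_F^2$. For every integer $p\ge1$,*
$$\mathbb E\operatorname{tr}X^{2p}\le m\,\big(4(\varsigma^2+p\,\omega^2)\big)^p.$$

*Proof.* Give the $\mathbb R^m$-valued polynomials in $g$ the inner product $\mathbb E\langle f,h\rangle$, with norm $\|\cdot\|_{L^2}$. The adjoint of $\partial_j$ is $\partial_j^*=g_j-\partial_j$, and $\partial_j\partial_k^*=\partial_k^*\partial_j+\delta_{jk}$. Multiplication by $X$ equals $T+T^*$, where $T=\sum_jB_j\partial_j^*$. The commutation rule gives
$$\|Tf\|_{L^2}^2=\sum_j\|B_jf\|_{L^2}^2+\mathbb E\sum_{j,k}\langle B_j\partial_kf,B_k\partial_jf\rangle.$$
For vectors $y_j\in\mathbb R^m$, put $F_c=\sum_jy_j[c]B_j$. By Cauchy–Schwarz,
$$\sum_{j,k}\langle B_jy_k,B_ky_j\rangle=\sum_{a,b,c}F_c[a,b]\,F_b[a,c]\le\sum_c\|F_c\|_F^2\le\omega^2\sum_j\|y_j\|^2.$$
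If $f$ has degree at most $p$, its Hermite expansion gives $\sum_j\|\partial_jf\|_{L^2}^2\le p\|f\|_{L^2}^2$. Hence $\|Tf\|_{L^2}\le K\|f\|_{L^2}$, with $K^2=\varsigma^2+p\omega^2$.

The polynomial $T^*f$ also has degree at most $p$, so
$$\|T^*f\|_{L^2}^2=\mathbb E\langle f,TT^*f\rangle\le K\|f\|_{L^2}\|T^*f\|_{L^2}.$$
Therefore $\|Xf\|_{L^2}\le2K\|f\|_{L^2}$. Apply this $p$ times, starting from each constant coordinate vector, and sum the squares. □

*Proof of Theorem 1.* Let $\lambda=10\ell/n$. We regularize the two sides of the cross moment $\mathbb E\,xa^\top$ at different scales:
$$u_i=\frac{(\Sigma+\ell\lambda I)^{-1/2}x_i}{\sqrt n},\qquad w_i=\frac{(\Gamma+4\lambda I)^{-1/2}a_i}{\sqrt n},\qquad Z=\sum_i\big(u_iw_i^\top-\mathbb Eu_iw_i^\top\big).$$
Then $\|u_i\|^2\le\alpha:=1/(10\ell^2)$ and $\|w_i\|^2\le\beta:=1/(10\ell)$. Let $U=\|\sum_iu_iu_i^\top\|$, $V=\|\sum_iw_iw_i^\top\|$ and $p=\lceil\ell\rceil$.

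*Step 1: moments of $U$ and $V$.* For $t\ge1$, Lemma 1 with $s=t\ell$ shows that each of $U,V$ exceeds $3t/2$ with probability at most $16ne^{-t\ell}\le e^{-(t-1)\ell}$. Each is thus stochastically dominated by $\frac32(1+Y/\ell)$, with $Y$ standard exponential. Their $L^p$ norms are at most $\frac32(1+p/\ell)\le9/2$.

*Step 2: the norm of $Z$.* Gaussian symmetrization gives
$$\mathbb E\|Z\|^{2p}\le(2\pi)^p\,\mathbb E\Big\|\sum_ig_iu_iw_i^\top\Big\|^{2p}.$$
Condition on the data and apply Lemma 2 to
$$B_i=\begin{pmatrix}0&u_iw_i^\top\\ w_iu_i^\top&0\end{pmatrix},$$
restricted to the span of the vectors $(u_i,0)$ and $(0,w_i)$. This span has dimension at most $2n$. We have $\varsigma^2\le\beta U+\alpha V$. Since $\sum_iz_iu_iw_i^\top=[z_1u_1,\dots,z_nu_n][w_1,\dots,w_n]^\top$, we also have $\omega^2\le2\alpha V$. Using $(2n)^{1/p}\le e$ and $1+2p\le5\ell$,
$$\big(\mathbb E\|Z\|^{2p}\big)^{1/p}\le8\pi e\cdot\tfrac92\,(\beta+5\ell\alpha)\le185/\ell.$$
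By Markov's inequality, $\|Z\|\le23/\sqrt\ell$ except with probability $e^{-p}\le\delta/3$.

*Step 3: conclusion.* Apply Lemma 1 with $s=\ell$ to the $x_i$ and to the $a_i$. Except with probability $2\delta/3$,
$$\hat\Sigma\preceq\tfrac32(\Sigma+\lambda I),\qquad\Gamma+4\lambda I\preceq2(\hat\Gamma+4\lambda I).$$
Assume all three events. For any $\Delta$, write $E=\|\Delta\|_\Sigma$, $D=\|\Delta\|_{\hat\Gamma}$ and $b=\|\Delta\|/\sqrt n$. By (8) and the definition of $Z$,
$$\begin{aligned}
E^2/H&\le\|\Delta\|_{\hat\Sigma}\,D+\|Z\|\,\|\Delta\|_{\Sigma+\ell\lambda I}\,\|\Delta\|_{\Gamma+4\lambda I}\\
&\le C\big[(E+\sqrt\ell\,b)D+\ell^{-1/2}(E+\ell b)(D+\sqrt\ell\,b)\big]\\
&\le C\big[E(D+b)+D^2+\ell b^2\big].
\end{aligned}$$
Multiply by $H$ and use $CHE(D+b)\le E^2/2+C^2H^2(D^2+b^2)$. This gives
$$E^2\le C\big[H^2D^2+(H^2+H\ell)b^2\big].$$
For $\Delta=\theta-\theta^*$ we have $D^2\le2\|A\theta-R\|^2/n+2\sigma^2$, which proves (2). If $\sigma=0$, then $\theta_{\rm RM}=\Pi_A\theta^*$ interpolates and $\|\theta_{\rm RM}-\theta^*\|\le1$. □

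### A.2 Proof of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Define $y_t=\xi+\gamma N(\theta_{t-1}-\theta^*)$. The FVI update gives $\theta_t-\theta^*=M^\dagger y_t-\theta^*_\perp$. Hence $y_{t+1}=\xi-\gamma N\theta_\perp^*+\gamma Wy_t$, which unrolls to the stated formula. Moreover,
$$\|\theta_t-\theta^*\|_{\hat\Sigma}^2\le\frac{\|y_t\|^2}{n},\qquad\|\theta_t-\theta^*\|^2\le\frac{\|y_t\|^2}{n\lambda_{\min}(\hat\Sigma)}+\|\theta^*_\perp\|^2.$$
By Lemma 1, $\Sigma\preceq2\hat\Sigma+\lambda I$ with probability at least $1-\delta$. Combining these inequalities proves the claim. □

In all deterministic instances below, the reward is $r(s)=(\phi(s)-\gamma\phi(s'))^\top\theta^*$, where $s'$ is the successor of $s$. This ensures $v(s)=\phi(s)^\top\theta^*$ and $\sigma=0$.

*Proof of Theorem 2.* Take an integer $L\ge4n^2/\epsilon$ and a number $0<\tau\le1/\sqrt{2L}$. Let $\{f_j,g_j,h_j\}_{j\le L}$ be orthonormal, and put $\bar f=L^{-1/2}\sum_jf_j$. For each $j$ there is a two-cycle $\mathsf a_j\leftrightarrow\mathsf b_j$ and an absorbing state $\mathsf c_j$. Set
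$$\phi(\mathsf a_j)=\tau f_j,\qquad\phi(\mathsf b_j)=g_j,\qquad\phi(\mathsf c_j)=\frac{h_j+\bar f}{\sqrt2},\qquad\theta^*=\frac1{\sqrt L}\sum_jg_j.$$
The uniform distribution $\mu$ is stationary. With the stated probability, the sampled indices $j$ are all distinct and some sample has type $\mathsf a$. Assume this event. Let $J_a,J_b,J_c$ be the sampled indices of each type, and let $m_a=|J_a|$ and $m_c=|J_c|$. The rows of $M$ are linearly independent.

*The core matrix.* Row $i$ of $W$ lists the coefficients of the projection of $x_i'$ onto the rows of $M$. Rows of type $\mathsf a$ are therefore zero, and rows of type $\mathsf c$ are the corresponding rows of the identity. For $j\in J_b$, the projection of $\tau f_j$ is $t\sum_{J_a}f_k+z\sum_{J_c}(h_k+\bar f)$, where
$$t=-\frac{m_cz}{\sqrt L},\qquad z\Big(1+m_c-\frac{m_am_c}{L}\Big)=\frac\tau{\sqrt L}.$$
This is checked by taking inner products with the rows of $M$. The bracket is at least $\max\{1,m_c\}$, so the coefficients $t/\tau$ and $\sqrt2z$ are at most $1/L$ in magnitude. Thus $\|W\|\le1+n/L\le1+\epsilon$.

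*Convergence.* The columns of $W$ of type $\mathsf b$ vanish, so $W$ is block triangular with eigenvalues in $\{0,1\}$. FVI satisfies $M\theta_{t+1}=R+\gamma WM\theta_t$ and therefore converges to $\theta_{\rm TD}$.

For TD, write $\theta_t=M^\top\alpha_t$, so that $\alpha_{t+1}=\alpha_t-\frac\eta n(AM^\top\alpha_t-R)$. The matrix $AM^\top$ is block triangular. Its $\mathsf b$ block is the identity. Its $(\mathsf a,\mathsf c)$ block is $\operatorname{diag}(I,(1-\gamma)I)$ times the Gram matrix of those rows, which is positive definite with norm at most $n$. All eigenvalues thus lie in $(0,n]$. So TD converges to the unique solution of $A\theta=R$ in the row space of $M$, which is $\theta_{\rm TD}$.

*The error.* Write
$$\theta_{\rm TD}=\sum_{J_a}t_jf_j+\sum_{J_b}y_jg_j+\sum_{J_c}z_j(h_j+\bar f),\qquad F=\bar f^\top\theta_{\rm TD}.$$
The constraints of type $\mathsf c$ give $z_j=-F$. Those of type $\mathsf a$ then give $t_j=(m_cF-\gamma/\tau)/\sqrt L$. Substituting into $F=L^{-1/2}\sum_{J_a}t_j-m_cF$ yields
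$$|F|=\frac{\gamma m_a}{\tau\,(L(1+m_c)-m_am_c)}\ge\frac{\gamma}{\tau Ln}.$$
Every unsampled $\mathsf c_j$ has value zero and prediction $F/\sqrt2$. These states have mass at least $(L-n)/(3L)\ge1/4$. Taking $\tau$ small enough finishes the proof. □

### A.3 Proof of Theorem 3

Let $\Delta_i=\vartheta_i-\theta^*$. Projection onto the unit ball does not increase the distance to $\theta^*$. Using (8), $\mathbb E[\xi_ix_i]=0$ and $\eta\le1/2$,
$$\begin{aligned}
\mathbb E[\|\Delta_i\|^2\mid\Delta_{i-1}=\Delta]&\le\|\Delta\|^2-\eta\big(\|\Delta\|_\Gamma^2+\|\Delta\|_\Sigma^2/H\big)+2\eta^2\big(\|\Delta\|_\Gamma^2+\sigma^2\big)\\
&\le\|\Delta\|^2-\eta\|\Delta\|_\Sigma^2/H+2\eta^2\sigma^2.
\end{aligned}$$
Summing over $i$ and using convexity,
$$\mathbb E\,\mathcal E(\bar\theta)\le H\Big(\frac1{\eta n}+2\eta\sigma^2\Big)\le\frac{2H}{n}+\frac{3H\sigma}{\sqrt n}. \tag{9}$$
We also have $\mathcal E(\bar\theta)\le\|\bar\theta-\theta^*\|^2\le4$ surely.

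The point $\theta_{\rm RC}$ is the $G$-projection of $\bar\theta$ onto a closed convex set containing $\theta^*$. Hence $\|\theta_{\rm RC}-\theta^*\|_G\le\|\bar\theta-\theta^*\|_G$. By Lemma 1, with probability at least $1-n^{-2}$,
$$\mathcal E(\theta_{\rm RC})\le2\|\bar\theta-\theta^*\|_G^2\le3\,\mathcal E(\bar\theta)+12\lambda_n.$$
On the remaining event, $\lambda_nI\preceq G\preceq(1+\lambda_n)I$ gives $\mathcal E(\theta_{\rm RC})\le4(1+\lambda_n)/\lambda_n\le8n$. Therefore
$$\mathbb E\,\mathcal E(\theta_{\rm RC})\le3\,\mathbb E\,\mathcal E(\bar\theta)+12\lambda_n+8/n. \tag{10}$$
Combine this with (9) and $\mathcal E(\bar\theta)\le4$. □

### A.4 Proof of Theorem 4

The upper bound in (5) follows from Theorem 1 with $\delta=1/n$, since $\mathcal E(\theta_{\rm RM})\le1$ surely. The upper bound in (6) is Theorem 3. The upper bound in (7) is attained by $\bar\theta$.

For the lower bounds, take $\gamma=1-1/H$. Let $\mathbf e_j$ denote the coordinate vectors. Any of the instances below can be padded with unused coordinates so that $d>n$.

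**Lemma 3.** *On some deterministic on-policy instance, $\mathbb E\,\mathcal E(\theta_{\rm RM})\ge(1\wedge H^2/n)/100$.*

*Proof.* Let $q=1\wedge H^2/n$ and $L=2n^2$. Take $L$ two-cycles $(j,+)\leftrightarrow(j,-)$, with features $(\mathbf e_0\pm\mathbf e_j)/\sqrt2$ and mass $q/(2L)$ on each state. Put the remaining mass on an absorbing state with zero feature. Let $\theta^*=\mathbf e_0$.

Let $k$ be the number of samples in the cycles. By Markov's inequality and a union bound, with probability at least $1/2$ we have $k\le4H^2$ and no cycle is sampled twice. The nonzero rows of $A$ are then proportional to $\beta\mathbf e_0+f_i$. Here $\beta=(1-\gamma)/(1+\gamma)\le1/H$, and $\mathbf e_0,f_1,\dots,f_k$ are orthonormal. Projecting $\theta^*$ onto $\ker A$ gives
$$\theta^*-\theta_{\rm RM}=\frac{\mathbf e_0-\beta\sum_if_i}{1+k\beta^2}.$$
Hence $\mathcal E(\theta_{\rm RM})\ge\frac q2(1+k\beta^2)^{-2}\ge q/50$ on this event. □

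On the same event, $\theta_{\rm TD}=\beta\sum_i(\mathbf e_0+f_i)/(1+k\beta)$, which verifies Remark 1.

**Block instances** Given vectors $y_1,\dots,y_D,\theta^*$ in the unit ball, a *block construction with parameter $p\in(0,1]$* produces a deterministic instance with two properties.

- **(B1)** Each sample comes from a uniformly random block $j$, and its features are scalar multiples of $y_j$. The scalars do not depend on the given vectors. With probability $p$, independently of $j$, the sample *reveals* $j$, meaning that the scalar multiplying $y_j$ in $a$ is nonzero. Otherwise $a=0$ and the reward is zero.
- **(B2)** $\mathcal E(\theta)\ge e^{-2}D^{-1}\sum_j(y_j^\top(\theta-\theta^*))^2$ for all $\theta$.

For each integer $1\le m\le H$ there is an on-policy construction with $p=1/m$. Block $j$ is the cycle $(j,1)\to\dots\to(j,m)\to(j,1)$, with $\phi(j,t)=\gamma^{m-t}y_j$, and $\mu$ is uniform. Then $a=0$ for $t<m$ and $a=(1-\gamma^m)y_j$ for $t=m$. Property (B2) holds because $\gamma^{m-1}\ge(1-1/H)^{H-1}\ge1/e$.

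**Lemma 4.** *Fix a block construction with parameter $p$, and let $\nu=\max\{pn,e\}$. Over its instances, the worst-case expected error is at least:*

1. *$c\,(1\wedge\frac1{pn})$ for every estimator;*
2. *$c\,(\log\nu)/\nu$ for RM;*
3. *$c\,(\log n)/n$ for every interpolating estimator, if $p=1$.*

*Proof.* *Part 1.* Take $D=\lceil2pn\rceil$, $y_j=\mathbf e_j$ and $\theta^*=\pm\mathbf e_1$. With probability at least $1/2$, block 1 is not revealed, and the data do not depend on the sign. On that event, the error averaged over the two signs is at least $e^{-2}/D$.

*Part 2.* Let $\mathbf 1$ be the all-ones vector in $\mathbb R^D$, and choose
$$D=\Big\lceil\frac{8\nu}{\log\nu}\Big\rceil,\qquad\tau=\Big(1-\frac pD\Big)^{n/2},\qquad y_j=\mathbf e_j-\frac{1-\tau}{D}\mathbf 1,\qquad\theta^*=\frac{\mathbf 1}{\sqrt D}.$$
Then $\|y_j\|^2=1-(1-\tau^2)/D\le1$. Let $u$ count the unrevealed blocks. Its mean satisfies
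$$\bar u=D\tau^2\ge De^{-2\nu/D}\ge8\nu^{3/4}/\log\nu\ge8.$$
Two given blocks are both unrevealed with probability $(1-2p/D)^n\le\tau^4$, so $\operatorname{Var}u\le\bar u$. By Chebyshev's inequality, $z:=\bar u/u$ lies in $[2/3,2]$ with probability at least $1/2$. Assume this event.

The error $\Delta=\theta^*-\theta_{\rm RM}$ is the projection of $\theta^*$ onto $\ker A$. By permutation symmetry, it is constant on the revealed coordinates and constant on the others. The vectors in $\ker A$ of this form are the multiples of $w$, where
$$w_j=\begin{cases}1-\tau,&j\text{ revealed},\\ 1-\tau+\tau D/u,&j\text{ unrevealed}.\end{cases}$$
Direct calculation gives $w^\top\theta^*=\sqrt D$, and $y_j^\top w=\tau D/u$ for unrevealed $j$. It also gives
$$\|w\|^2=D+\tau^2D(D-u)/u\le D(1+z).$$
Thus $\Delta=\sqrt D\,w/\|w\|^2$, and
$$\frac1D\sum_j(y_j^\top\Delta)^2=\frac{\tau^2D^2}{u\,\|w\|^4}\ge\frac{z}{D(1+z)^2}\ge\frac2{9D}.$$
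Now use (B2) and $D\le9\nu/\log\nu$.

*Part 3.* Rotate the instance of Part 2 by a Haar orthogonal matrix $O$, replacing $(y_j,\theta^*)$ by $(Oy_j,O\theta^*)$. Let $\mathcal E$ and $\theta_{\rm RM}$ refer to the unrotated instance. Condition on the sampled states and on the estimator's internal randomness, and let $S$ be the span of the revealed $y_j$.

An interpolating output $\hat\theta$ satisfies $O^\top\hat\theta=\theta_{\rm RM}+\zeta(O)$ with $\zeta(O)\perp S$. Its error is $\mathcal E(\theta_{\rm RM}+\zeta(O))$.

Let $T$ be the reflection that fixes $S$ and negates $S^\perp$. Since $p=1$, all unrotated features in the batch lie in $S$. So $O$ and $OT$ produce the same data, and $\zeta(OT)=-\zeta(O)$. They also have the same law. By convexity of $\mathcal E$, the error averaged over $O$ is at least $\mathcal E(\theta_{\rm RM})$. Take expectations and apply Part 2. □

*Lower bound in (5).* If $n\le H^2$, Lemma 3 suffices. Otherwise take $m=\lfloor H\rfloor\ge H/2$, so that $\sqrt n\le\nu\le2en/H$. Part 2 of Lemma 4 gives $cH(\log n)/n$, and Lemma 3 gives $cH^2/n$. The larger of the two is at least half their sum.

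*Lower bound in (6).* Combine Part 1 for $m=\lfloor H\rfloor$ with Part 3 for $m=1$.

*Lower bound in (7).* Part 1 gives $c(1\wedge H/n)$, which suffices if $\sigma\sqrt n<1$. Otherwise we use a standard Assouad argument.

Take $D=\lceil16\sqrt n/(H\sigma)\rceil$ absorbing states, with features $\mathbf e_j$ and uniform $\mu$. Let $b=2/(H\sigma\sqrt D)$, which is at most $1/2$. For $\chi\in\{\pm1\}^D$, the reward at state $j$ is $\sigma/2$ with probability $(1+b\chi_j)/2$, and $-\sigma/2$ otherwise. Then $\theta^*=\chi/\sqrt D$ and $|\xi_i|\le\sigma$.

The laws of the batch under two sign vectors that differ in one place have Kullback–Leibler divergence
$$\frac nD\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}{D}\le\frac{12}{256}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. So for uniform $\chi$, the sign of $\hat\theta_j$ is wrong with probability at least $1/4$. Each wrong sign contributes at least $1/D^2$ to $\mathcal E(\hat\theta)$. The expected error is therefore at least $1/(4D)\ge c(1\wedge H\sigma/\sqrt n)$. □

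### A.5 Proof of Theorem 5

Since $\|a_i\|\le2$ and $\eta=1/4$, the modified iteration satisfies
$$\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2-\tfrac14(a_i^\top\Delta_{i-1})^2.$$
Summing and using convexity gives $\mathbb E\|\bar\theta-\theta^*\|_\Gamma^2\le4/n$. Hence $\mathbb E\,\mathcal E(\bar\theta)\le4(1\wedge\kappa/n)$. The derivation of (10) did not use (1), so both upper bounds follow.

For the lower bounds, take $\gamma=1/2$ and paths $(j,1)\to(j,2)\to o$, where $o$ is absorbing. Give these states features $y_j/2$, $y_j$ and $0$, and masses $(1-p)/D$, $p/D$ and $0$. This is a block construction with parameter $p$, since $1/4\ge e^{-2}$. It satisfies
$$\Sigma\preceq D^{-1}\sum_jy_jy_j^\top=\Gamma/p,$$
so it lies in $\mathcal Q(\kappa)$ whenever $p\ge1/\kappa$. Apply Part 1 of Lemma 4 with $p=1/\kappa$, and Part 3 with $p=1$. □
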